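# Almost Proportional Allocations for Indivisible Chores from Rankings and log log m Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much cardinal information is needed to allocate $m$ indivisible chores with additive costs so that the allocation is (weighted) *proportional up to any item* (PROPX). Li, Li and Wu showed that rankings alone give a 2-approximation and, in general, nothing better. We consider deterministic algorithms that receive the rankings and may also ask for the costs of bundles.

For any fixed number of agents with equal shares, we prove that $\Theta(\log\log m)$ queries are necessary and sufficient for exact PROPX. For a $(1+\varepsilon)$-approximation the answer is $\Theta(\log\log\min\{m,1/\varepsilon\})$. The lower bound holds for every fixed vector of positive shares, even with identical costs.

For two agents with unequal shares, the complexity of exact weighted PROPX depends on the arithmetic of the shares. It is $\Theta(\log\log m)$ for all fixed rational shares, but $\Omega(\log m)$ for almost all shares, including those in the golden ratio.

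## 1 Introduction

Indivisible chores cannot always be divided proportionally. PROPX asks instead that each agent be within her share once any one of her chores is removed. Li, Li and Wu [8] studied this notion at two extremes of information. If every cost is known, a weighted PROPX allocation can be computed efficiently. If only the rankings are known, the best approximation ratio is 2.

We ask what lies between these extremes: *how many numbers must be added to the rankings to bring the ratio from 2 down to 1?* In our model a query asks one agent for the cost of one bundle.

With equal shares there is a natural first answer. Order the chores from most to least costly and run the moving-knife procedure [5], locating each cut by binary search. For a fixed number of agents this takes $O(\log m)$ queries. The search may look unavoidable, because a bundle must be correct up to its cheapest chore. We show that it can be avoided, that exactly order $\log\log m$ queries are needed, and that the saving disappears for typical unequal shares.

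### 1.1 Main Results

Throughout, costs are additive, shares are positive, rankings are given, and algorithms are deterministic and adaptive.

Our algorithm locates a cut only roughly. It then completes the bundle from a later range of chores whose costs are within a polylogarithmic factor of each other. An evenly spaced subset of such a range has a predictable cost, so only a short search remains. The next result is proved in Theorem 3.1.

**Result 1** (Equal Shares). *For $n$ agents with equal shares, an exact PROPX allocation can be found with $O(n^2(\log n+\log\log m))$ queries.*

The main technical contribution is a lower bound that holds for queries on arbitrary bundles with exact real answers. It is proved in Theorems 4.1 and 4.2.

**Result 2** (Optimal Trade-off). *For any fixed shares, a $(1+\varepsilon)$-approximation requires $\Omega(\log\log\min\{m,1/\varepsilon\})$ queries, even with identical costs. This is tight for every fixed number of agents with equal shares.*

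Thus, for a fixed number of symmetric agents and unrestricted $m$, the best ratio with $K$ queries is $1+2^{-2^{\Theta(K)}}$ as $K$ grows.

For two agents with unequal shares, we run Euclid's algorithm on the shares. When it terminates, it gives an allocation algorithm. When it does not, its remainders give hard instances. The following is proved in Theorems 4.1, 5.1 and 5.2.

**Result 3** (Two Weighted Agents). *Exact weighted PROPX has query complexity $\Theta(\log\log m)$ for every fixed pair of rational shares. It requires $\Omega(\log m)$ queries if the ratio of the shares is a fixed irrational number whose partial quotients grow at most polynomially. This covers the golden ratio and almost every real ratio.*

### 1.2 Other Related Works

Oh, Procaccia and Suksompong [11] studied bundle queries for goods without rankings. For two additive agents they obtained $\Theta(\log m)$ for envy-freeness up to one good and $\Theta(m)$ for envy-freeness up to any good (EFX). For chores and fixed $n$, Lin, Liu, Tao and Zhou [9] showed that $\Theta(\log m)$ bundle comparisons are necessary and sufficient for proportionality up to one item, again without rankings.

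The closest model is that of Filos-Ratsikas, Kalantzis and Voudouris [6], who follow [1] in combining rankings with single-item queries. They show that constant-factor EFX for goods takes polylogarithmically many queries per agent for fixed $n$. We know of no earlier doubly logarithmic bound in these models, and of no earlier query bound for PROPX.

Several ingredients have precedents.

- Letting agents enlarge a bundle in turn is the chore version of the last-diminisher rule [12].
- Euclid's algorithm is used for cake cutting with unequal shares in [10]. See [4] for the complexity of that problem.
- The adversary in [11] avoids finitely many bad answers, and Claim 4.3 is a quantitative version of this idea.
- The halving step in Theorem 5.2 is in the spirit of the lower bound for single-element recovery in [2].

## 2 Model and Solution Concepts

There are $n\ge2$ agents and a set $M=[m]$ of chores. Agent $i$ has a nonnegative additive cost function $c_i$ and a share $s_i>0$, with $\sum_i s_i=1$. Let $s_{\min}=\min_i s_i$. An allocation is a partition $(X_1,\dots,X_n)$ of $M$, with empty bundles allowed.

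**Definition 2.1** (WPROPX [8]). An allocation is *$(1+\varepsilon)$-WPROPX* if
$$c_i(X_i\setminus\{e\})\le(1+\varepsilon)\,s_i\,c_i(M)\qquad\text{for all } i \text{ and all } e\in X_i.$$
For $\varepsilon=0$ it is called WPROPX, or PROPX if the shares are equal.

**Definition 2.2** (Query complexity). An algorithm receives the shares and, for each agent, a ranking of $M$ consistent with her costs. A query $(i,S)$ returns $c_i(S)$. We write $q(\mathbf s,m,\varepsilon)$ for the least worst-case total number of queries of a deterministic algorithm that always returns a $(1+\varepsilon)$-WPROPX allocation.

An instance has *identical ordering* (IDO) if $c_i(1)\ge\dots\ge c_i(m)$ for all $i$. The following two reductions are proved in the Appendix. The first is that of [8], which builds on [3]. We only observe that it needs no additional queries.

**Lemma 2.1.** *Restricting the input to IDO instances does not change $q(\mathbf s,m,\varepsilon)$.*

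**Lemma 2.2.** *The function $q(\mathbf s,m,\varepsilon)$ is nondecreasing in $m$. For $\varepsilon>0$ and $T=\lceil 3/(\varepsilon s_{\min})\rceil$, we have $q(\mathbf s,m,\varepsilon)\le n+q(\mathbf s,T+T^2,0)$.*

From now on all instances are IDO. Let $S^-=S\setminus\{\max S\}$, with $\max\emptyset=0$ and $\emptyset^-=\emptyset$. The condition in Definition 2.1 becomes $c_i(X_i^-)\le(1+\varepsilon)s_ic_i(M)$. Intervals of items are written $(a,b]=\{a+1,\dots,b\}$.

## 3 Unweighted Agents

### 3.1 Finding a Cover

The basic step finds a bundle that reaches a threshold for every agent, and does so only just for one of them.

**Lemma 3.1.** *Let $R\subseteq M$, and let $G$ be a nonempty set of agents with $c_j(R)>0$ for all $j\in G$. Let $\theta,\eta>0$ with $\theta+\eta\le1$. With $O(\log(n/\eta)+\log\log m)$ queries per agent in $G$, we can find $A\subseteq R$ and $i\in G$ such that*

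1. *$c_j(A)\ge\theta c_j(R)$ for all $j\in G$;*
2. *$c_i(A^-)\le\theta c_i(R)$;*
3. *$c_i(\{e\in R:e<\max A\})\le(\theta+\eta)c_i(R)$.*

*Proof.* The case $|R|=1$ is trivial. Otherwise relabel $R$ as $[m]$ and normalize $c_j(R)=1$, so that $c_j(t)\le1/t$. Put
$$L=\lceil\log_2m\rceil,\qquad \beta=\frac{\eta}{8L},\qquad \delta=\frac{\beta^2}{2n}.$$

*Step 1: a rough cut.* Form a grid that starts at $0$ and moves from $t$ to $\min\{m,\,t+\max\{1,\lfloor\delta t\rfloor\}\}$. It has $O(L/\delta)$ points. By binary search, find consecutive grid points $p<p'$ with
$$\min_{j\in G}c_j([p])<\theta\le\min_{j\in G}c_j([p']).$$
If $p'=p+1$, return $A=[p']$ and an agent minimizing $c_j([p])$.

Otherwise $p\ge2/\delta$, and every grid cell after $p$ costs at most $\delta$ to every agent. Call $j\in G$ *short* if $c_j([p])<\theta$. Some agent is short, and every short agent has $c_j([p])\ge\theta-\delta$.

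*Step 2: ranges of comparable items.* Fix a short agent $j$. By binary search, find the last grid point $z$ with $c_j([z])\le\theta+\eta$. Then $c_j((p,z])\ge\eta-\delta\ge\eta/2$.

Cut $(p,z]$ at $2p,4p,\dots$ into at most $L$ blocks. Repeatedly split the list of blocks in half and keep the part with the larger average cost per block. This finds a block $(a_j,b]$ with $b\le2a_j$ and cost at least $\eta/(2L)=4\beta$.

Since $a_j\ge 4n/\beta^2$, we have $\lceil\beta a_j\rceil\le2\beta a_j$. So the first $\lceil\beta a_j\rceil$ items of the block cost at most $2\beta$ in total. The remaining items number at most $a_j$ and cost at least $2\beta$. By monotonicity,
$$2\beta/a_j\le c_j(t)\le 1/a_j\qquad\text{for }a_j<t\le a_j+\lceil\beta a_j\rceil.\tag{1}$$

Let $\ell_j=\lfloor\beta a_j/(2n)\rfloor$, so $\ell_j\ge\beta a_j/(4n)\ge1/\beta$. Sort the short agents by nondecreasing $a_j$. If $j$ is the $k$-th, her *window* is $(a_j+2(k-1)\ell_j,\;a_j+2k\ell_j]$. Inequality (1) holds on her window. Each window lies after $p$ and after all earlier windows.

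*Step 3: filling the gap.* Start with $A=[p]$ and process the short agents in order. Skip $j$ if $c_j(A)\ge\theta$. Otherwise let $g=\theta-c_j(A)\in(0,\delta]$, and let $I$ be the first half of her window.

By (1), $c_j(I)\ge2\beta\ell_j/a_j\ge\delta$, so $\varphi=g/c_j(I)\le1$. Choose $S\subseteq I$ containing exactly $\lfloor\varphi t\rfloor$ of the first $t$ items of $I$, for every $t$. Summation by parts gives
$$g-1/a_j\le c_j(S)\le g.$$
Add $S$ to $A$. Then add the shortest, possibly empty, initial segment of the second half of the window that makes $c_j(A)\ge\theta$. By (1) this segment has at most $\lceil1/(2\beta)\rceil\le\ell_j$ items, so binary search finds it with $O(\log(1/\beta))$ queries. Now $c_j(A^-)\le\theta\le c_j(A)$.

Return the final $A$ and the last agent $i$ who enlarged it. Properties 1 and 2 hold by construction. Property 3 holds because the window of $i$ lies before her point $z$. Each agent answers $O(\log(L/\delta))$ queries. ∎

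### 3.2 Computing PROPX Allocations

> **Algorithm 1: Cover-and-Take**
>
> Let $R\leftarrow M$ and let $G$ be the set of all agents. Repeat:
> 1. If $G=\{i\}$, or if some $i\in G$ has $c_i(R)=0$, give $R$ to $i$ and stop.
> 2. Apply Lemma 3.1 with $\theta=1/|G|$ and $\eta=1/2$ to obtain $A$ and $i$.
> 3. Give $A$ to $i$, and set $R\leftarrow R\setminus A$ and $G\leftarrow G\setminus\{i\}$.

**Theorem 3.1.** *For equal shares, Algorithm 1 returns a PROPX allocation using $O(n^2(\log n+\log\log m))$ queries.*

*Proof.* Property 1 maintains $c_j(R)/|G|\le c_j(M)/n$ for all $j\in G$. An agent served in line 1 is therefore within her share. By Property 2, an agent served in line 3 has $c_i(A^-)\le c_i(M)/n$. There are at most $n$ rounds. ∎

## 4 A Matching Lower Bound

Fix arbitrary shares and an integer $K\ge0$. We construct an adversary against $K$ queries. Set
$$\nu_0=3\cdot8^K,\quad \lambda_0=\frac{s_{\min}}{400\,\nu_0^2\,2^{2^K}},\quad \Delta=\lceil\lambda_0^{-3\cdot7^K}\rceil,\quad m=\Delta^{\nu_0},\quad\varepsilon=\Delta^{-2\nu_0-1}.$$
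All agents have the same nonincreasing cost vector $c\in\mathbb R_{\ge0}^m$, so a query is a linear functional of $c$. For an agent $a$ and $B\subseteq M$, define the functional
$$F_{a,B}(c)=c(B)-s_a\,c(M).$$

The adversary keeps several families of cost vectors at very different scales, each able to explain all past answers. A query costs her a constant fraction of the families. She also makes sure that no $F_{a,B}$ becomes known to be close to zero.

### 4.1 The State of the Adversary

For real $\tau\in[0,m]$, define $u_\tau\in\mathbb R^m$ by $u_\tau(t)=\min\{1,\max\{0,\tau-t+1\}\}$. This piecewise linear path starts at $0$ and passes through the indicator vectors of $[1],\dots,[m]$.

A *profile* is a positive function $W$ on $[0,m]$ that is the maximum of finitely many functions $h\mathbf 1_{[0,\tau]}$. We write $\vee$ for the pointwise maximum. For a linear functional $\phi$, let
$$P(W)=\operatorname{conv}\{hu_\tau:\tau\in[0,m],\ 0\le h\le W(\tau)\},\qquad \|\phi\|_W=\max_{c\in P(W)}|\phi(c)|.$$
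Then $P(W)$ is a polytope of valid cost vectors that contains $0$, and $\|\cdot\|_W$ is a norm. Also $P(W\vee W')=\operatorname{conv}(P(W)\cup P(W'))$. For integers $y<t$,
$$c(t)\le\sup_{\tau>y}W(\tau)\qquad\text{for all }c\in P(W).\tag{2}$$

A *state of level* $k\le K$ has parameters $\nu=\nu_0/8^k$ and $\lambda=\lambda_0^{7^k}$. It consists of:

- the span $V$ of $k$ linearly independent queries, and a linear map $\alpha:V\to\mathbb R$ recording the answers;
- profiles $U_1,\dots,U_\nu$ with values in $\{\Delta^{-1},\dots,\Delta^{-\nu_0}\}$, such that no value is taken by two different profiles.

Let $U=U_1\vee\dots\vee U_\nu$. Call $c$ *consistent* if $f(c)=\alpha(f)$ for all $f\in V$. A state must satisfy two conditions.

**(I)** For every $i$ and every $v\in P(U)$, the set $\lambda v+(1-\lambda)P(U_i)$ contains a consistent vector.

**(II)** For every agent $a$, every $B\subseteq M$ and all $i\ne j$, let $y=\max B$ and $Q=U_i\vee U_j\vee U(y)\mathbf 1_{[0,y]}$. Then
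$$|\alpha(f)|+\|F_{a,B}-f\|_Q\ge\lambda U(y)\qquad\text{for all }f\in V.$$

**Lemma 4.1.** *There is a state of level $0$.*

*Proof.* Take $V=\{0\}$ and $U_i\equiv\Delta^{-i}$. Every vector is consistent, so (I) holds. If $B\neq\emptyset$, then $F_{a,B}(u_y)-F_{a,B}(u_{y-1})=1-s_a\ge s_{\min}$. Hence $\|F_{a,B}\|_Q\ge s_{\min}U(y)/2$. If $B=\emptyset$, then $\|F_{a,B}\|_Q\ge|F_{a,B}(\Delta^{-\nu_0}u_m)|=s_a$. Both bounds imply (II). ∎

**Lemma 4.2.** *Condition (I) alone implies the following for every $i$.*

(a) *$P(U_i)$ contains a consistent vector, and (I) remains true if $\lambda$ is decreased.*

(b) *$\|f\|_U\le(2/\lambda)\|f\|_{U_i}$ for all $f\in V$.*

(c) *Let $W$ be a profile with $U_i\le W\le U$. If a linear functional $\phi$ varies by at most $\omega$ over the consistent vectors of $P(W)$, then $\|\phi-f\|_W\le\omega/\lambda$ for some $f\in V$.*

*Proof.* (a) Apply (I) with $v\in P(U_i)$ to get a consistent vector in $P(U_i)$. Mixing with this vector decreases $\lambda$.

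(b) By (a), $|\alpha(f)|\le\|f\|_{U_i}$. For $v\in P(U)$, (I) gives $v'\in P(U_i)$ with $\lambda f(v)=\alpha(f)-(1-\lambda)f(v')$. The bound follows.

(c) By linear programming duality, there is $f\in V$ such that the maximum $b$ of $\psi=\phi-f$ over $P(W)$ is attained at a consistent vector. Hence $\psi\ge b-\omega$ on all consistent vectors of $P(W)$. For $v\in P(W)$, (I) now gives $b-\omega\le\lambda\psi(v)+(1-\lambda)b$. So $\psi(P(W))\subseteq[b-\omega/\lambda,\,b]$, and this interval contains $\psi(0)=0$. ∎

### 4.2 Answering a Query

A query in $V$ is answered by $\alpha$ and leaves the state unchanged. The next lemma handles all other queries.

**Lemma 4.3.** *Given a state of level $k<K$ and a query $g\notin V$, some answer to $g$ leads to a state of level $k+1$.*

*Proof.* Choose $r\in g+V$ minimizing the $(\nu/2)$-th smallest of $\|r\|_{U_1},\dots,\|r\|_{U_\nu}$. These are norms and $g\notin V$, so the minimum is attained and positive. Rescale $r$ so that it equals $1$. Then:

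- at least $\nu/2$ indices $i$ satisfy $\|r\|_{U_i}\le1$;
- for each $f\in V$, more than $\nu/2$ indices $j$ satisfy $\|r-f\|_{U_j}\ge1$.

Let $V'=V+\mathbb Rr$ and $\Theta=5/\lambda$. Answering $g$ amounts to extending $\alpha$ to $\alpha'$ on $V'$ by choosing $x=\alpha'(r)$. A consistent vector with $r(c)=x$ is called *$x$-consistent*.

**Claim 4.1.** *There are a number $x_0$ and $\nu/8$ new profiles, with no value shared, such that each new profile $W$ has these properties:*

- *$U_i\le W\le U$ for some $i$, with different $i$ for different $W$;*
- *$\|r\|_W\le\Theta$;*
- *$r$ takes every value in $[x_0-\lambda^2/10,\ x_0+\lambda^2/10]$ on the consistent vectors of $P(W)$.*

*Proof.* We first build $\nu/4$ intermediate profiles. Each uses up at most two old indices, so fewer than $\nu/2$ indices have been used when any of them is started.

Pick an unused $i$ with $\|r\|_{U_i}\le1$. Let $f_i\in V$ minimize $\|r-f_i\|_{U_i}$. Then $\|f_i\|_{U_i}\le2$, and Lemma 4.2(b) gives $\|f_i\|_U\le4/\lambda$.

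Pick an unused $j$, possibly equal to $i$, with $\|r-f_i\|_{U_j}\ge1$. There are $\tau$ and $h=U_j(\tau)$ with
$$|(r-f_i)(hu_\tau)|\ge1.\tag{3}$$
If $|r(hu_{\tau'})|\ge\Theta$ for some $\tau'\le\tau$, replace $\tau$ by the least such $\tau'$ and keep $h$. Inequality (3) survives because $\Theta-4/\lambda\ge1$. Put $W=U_i\vee h\mathbf 1_{[0,\tau]}$. By continuity of the path $u_\tau$ and $u_0=0$, we have $\|r\|_W\le\Theta$.

Let $f\in V$ and $d=\|r-f\|_W$. The choice of $f_i$ gives $\|f-f_i\|_{U_i}\le2d$, so $\|f-f_i\|_W\le4d/\lambda$. With (3) we get $1\le d+4d/\lambda$, and thus $d\ge\lambda/5$. By Lemma 4.2(c), the values of $r$ on the consistent vectors of $P(W)$ form an interval of length at least $\lambda^2/5$.

Sort the $\nu/4$ intervals by midpoint, and let $x_0$ be a median of the midpoints. Pair the profiles of the lower half with those of the upper half, and take the maximum of each pair. By convexity, the resulting $\nu/8$ profiles have the third property. They share no value because each old index contributes to at most one of them. ∎

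Let $U'\le U$ be the maximum of the new profiles, and let $J=[x_0-\lambda^2/20,\ x_0+\lambda^2/20]$. Note that $\|r\|_{U'}\le\Theta$ and $J\subseteq[-\Theta,\Theta]$.

**Claim 4.2.** *For every $x\in J$, the new profiles satisfy (I) with parameter $\lambda^5$.*

*Proof.* Let $v\in P(U')$, and let $W\ge U_i$ be a new profile. The old condition (I) gives a consistent $z\in\lambda v+(1-\lambda)P(U_i)$. Then $|r(z)-x|\le2\Theta$. Since $\lambda\le1/400$,
$$\frac{\lambda^4}{1-\lambda^4}\,|r(z)-x|\le20\lambda^3\le\frac{\lambda^2}{20}.$$
So Claim 4.1 gives a consistent $z'\in P(W)$ with $\lambda^4r(z)+(1-\lambda^4)r(z')=x$. The vector $\lambda^4z+(1-\lambda^4)z'$ is $x$-consistent and lies in $\lambda^5v+(1-\lambda^5)P(W)$. ∎

**Claim 4.3.** *For some $x\in J$, the new profiles satisfy (II) with parameter $\delta=\lambda^7$.*

*Proof.* Consider a tuple $(a,B,W,W')$, where $W$ and $W'$ are distinct new profiles. Let $y=\max B$, and order the profiles so that $W(y)>W'(y)$. Put $H=U'(y)$ and $Q'=W\vee W'\vee H\mathbf 1_{[0,y]}$.

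Call the tuple *tight* if $\|F_{a,B}-f\|_{Q'}\le\delta H$ for some $f\in V'$. Tightness does not depend on $x$, and a tuple that is not tight satisfies (II) for every $x$. We group the tight tuples into few classes and protect one representative of each.

*Classes.* The $k+1$ queries spanning $V'$ cut $M$ into at most $2^K$ atoms. Every $f\in V'$ has constant coefficients on each atom.

Suppose $B$ separates two items of $[y]$ in the same atom. Then, for every $f\in V'$, the functional $F_{a,B}-f$ has a coefficient of absolute value at least $1/2$ at some $t\le y$. Evaluating it at $Hu_{t-1}$ and $Hu_t$ gives $\|F_{a,B}-f\|_{Q'}\ge H/4>\delta H$.

So a tight tuple has $B=Z\cap[y]$ for some union of atoms $Z$. Choose one such $Z$ and define the *class* of the tuple as $(a,Z,W(y),W'(y))$. The class determines $W$ and $W'$. There are at most $n\,2^{2^K}\nu_0^2\le1/\lambda$ classes.

*Choosing $x$.* In each class choose a tuple with the smallest $y$, and denote its data by $B_0,y_0,H_0,Q'_0$. Fix $f_0\in V$ and $\beta\in\mathbb R$ with
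$$\|F_{a,B_0}-f_0-\beta r\|_{Q'_0}\le\delta H_0.\tag{4}$$
Take $i\ne j$ with $U_i\le W$ and $U_j\le W'$, and let $Q$ be the profile in the old condition (II) for $B_0,i,j$. With $\kappa=H_0/U(y_0)\le1$, we have $\kappa Q\le Q_0'$. Multiplying the old condition by $\kappa$ gives
$$\lambda H_0\le|\alpha(f_0)|+\|F_{a,B_0}-f_0\|_{Q_0'}\le|\alpha(f_0)|+\delta H_0+|\beta|\Theta.\tag{5}$$

Call $x\in J$ *bad* for the class if $|\alpha(f_0)+\beta x|\le6\delta H_0$. If a bad $x$ exists, then $|\alpha(f_0)|\le6\delta H_0+|\beta|\Theta$. Then (5) yields $2|\beta|\Theta\ge(\lambda-7\delta)H_0\ge\lambda H_0/2$, so $|\beta|\ge\lambda^2H_0/20$.

The bad values of one class therefore lie in an interval of length $12\delta H_0/|\beta|\le240\lambda^5$. Over all classes, they have measure at most $240\lambda^4<\lambda^2/10=|J|$. Fix an $x\in J$ that is bad for no class.

*Verifying (II).* Take any tight tuple and the representative of its class. Let $G=B\setminus B_0\subseteq(y_0,y]$, so that $F_{a,B}(c)=F_{a,B_0}(c)+c(G)$. Both tuples are tight and $H\le H_0$. Hence each of the two functionals varies by at most $2\delta H_0$ over the $x$-consistent vectors of $P(W\vee W')$. It follows that $c(G)$ varies by at most $4\delta H_0$ over these vectors.

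Let $h=W(y)$ and $h'=W'(y)=W'(y_0)\le h/\Delta$. By Claim 4.2 and Lemma 4.2(a), there are $x$-consistent vectors
$$c'\in P(W'),\qquad c''\in\lambda^5hu_y+(1-\lambda^5)P(W')\subseteq P(W\vee W').$$
By (2), $c'(G)\le h'|G|$. Since $\lambda^5\Delta\ge2$, we have $c''(G)\ge\lambda^5h|G|\ge2h'|G|$. Thus $c'(G)\le c''(G)-c'(G)\le4\delta H_0$. Using (4) and the choice of $x$,
$$|F_{a,B}(c')|\ge6\delta H_0-\delta H_0-4\delta H_0\ge\delta H.$$
The vector $c'$ is $x$-consistent and lies in $P(Q')$. So every $f\in V'$ satisfies $|\alpha'(f)|+\|F_{a,B}-f\|_{Q'}\ge|F_{a,B}(c')|\ge\delta H$. ∎

By Lemma 4.2(a), condition (I) also holds with parameter $\lambda^7$. This completes the proof of Lemma 4.3. ∎

### 4.3 The Optimal Trade-off

**Lemma 4.4.** *In any state of level at most $K$, every allocation fails to be $(1+\varepsilon)$-WPROPX for some consistent cost vector.*

*Proof.* Suppose $(X_1,\dots,X_n)$ is $(1+\varepsilon)$-WPROPX for all consistent cost vectors. Choose an agent $a$ minimizing $y=\max X_a^-$, and let $B=X_a^-$. The last item of every nonempty bundle comes after $y$.

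Since $\nu\ge3$, there are $i\neq j$ with $U_i(y),U_j(y)\le U(y)/\Delta$. Let $Q$ be as in (II), and let $c\in P(Q)$ be consistent. By (2), each last item costs at most $U(y)/\Delta$. Therefore
$$\sum_bF_{b,X_b^-}(c)\ge-nU(y)/\Delta.$$
On the other hand, $c(M)\le m$, so fairness gives $F_{b,X_b^-}(c)\le\varepsilon s_bm\le s_bU(y)/\Delta$ for every agent $b$. Together these imply
$$|F_{a,B}(c)|\le\omega:=(n+1)U(y)/\Delta.$$

Lemma 4.2(c) now gives $f\in V$ with $\|F_{a,B}-f\|_Q\le2\omega/\lambda$. Evaluating at $c$ shows $|\alpha(f)|\le\omega+2\omega/\lambda$. By (II), $\lambda U(y)\le5\omega/\lambda$, that is, $\Delta\le5(n+1)/\lambda^2$. This contradicts $\Delta\ge\lambda^{-3}\ge400n/\lambda^2$. ∎

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all positive shares and all $K\ge0$,*
$$\min\{m,1/\varepsilon\}\ge(1/s_{\min})^{C^{K+1}}\quad\Longrightarrow\quad q(\mathbf s,m,\varepsilon)>K,$$
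*where $1/0=\infty$. This holds even if all agents have the same cost function.*

*Proof.* Lemmas 4.1, 4.3 and 4.4 defeat every $K$-query algorithm for the $m$ and $\varepsilon$ fixed at the start of this section. For these values, $\log m$ and $\log(1/\varepsilon)$ are $O\big(56^K(2^K+\log(1/s_{\min}))\big)$. Since $s_{\min}\le1/2$, this is at most $C^{K+1}\log(1/s_{\min})$ for a suitable $C$. Adding zero-cost items or decreasing $\varepsilon$ cannot make the task easier. ∎

Combining Theorem 3.1, Lemma 2.2 and Theorem 4.1 gives the trade-off.

**Theorem 4.2.** *For any fixed number $n\ge2$ of agents with equal shares,*
$$q(\mathbf s,m,\varepsilon)=\Theta(\log\log\min\{m,1/\varepsilon\})$$
*as $\min\{m,1/\varepsilon\}\to\infty$. In particular, exact PROPX has query complexity $\Theta(\log\log m)$.*

## 5 Two Weighted Agents

### 5.1 Rational Shares

Let $D$ be a common denominator of $s_1$ and $s_2$.

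> **Algorithm 2: Euclidean Cover-and-Take**
>
> Let $R\leftarrow M$, $X_1,X_2\leftarrow\emptyset$ and $(k_1,k_2)\leftarrow(Ds_1,Ds_2)$. Repeat:
> 1. If some agent $i$ has $c_i(R)=0$ or $k_i=k_1+k_2$, add $R$ to $X_i$ and stop.
> 2. Name the agents $i,j$ so that $k_i\le k_j$. Apply Lemma 3.1 with $G=\{j\}$, $\theta=k_i/(k_1+k_2)$ and $\eta=1/D$ to obtain $A$.
> 3. If $c_i(A^-)\le\theta c_i(R)$, add $A$ to $X_i$, add $R\setminus A$ to $X_j$, and stop.
> 4. Otherwise move $A^-$ from $R$ to $X_j$, and set $k_j\leftarrow k_j-k_i$.

**Theorem 5.1.** *For two agents whose shares have common denominator $D$, Algorithm 2 returns a WPROPX allocation using $O(D(\log D+\log\log m))$ queries. Hence $q(\mathbf s,m,0)=\Theta(\log\log m)$ for every fixed pair of positive rational shares.*

*Proof.* The sum $k_1+k_2$ decreases in line 4, so there are at most $D$ rounds. We claim that at the start of each round,
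$$c_a(X_a)+\frac{k_a}{k_1+k_2}\,c_a(R)\le s_ac_a(M)\qquad\text{for }a=1,2.\tag{6}$$
This holds initially. In line 4 the coefficient of agent $i$ changes from $\theta$ to $\theta/(1-\theta)$, while $c_i(R)$ is multiplied by less than $1-\theta$. For agent $j$, put $z=c_j(A^-)\le\theta c_j(R)$. Then
$$z+\frac{1-2\theta}{1-\theta}\,(c_j(R)-z)\le(1-\theta)c_j(R).$$
So (6) is preserved.

If the algorithm stops in line 1, both agents are within their shares by (6). Suppose it stops in line 3. Agent $j$ is within her share because $c_j(R\setminus A)\le(1-\theta)c_j(R)$. If the last item of the final bundle $X_i$ belongs to $A$, then (6) and the test in line 3 give $c_i(X_i^-)\le s_ic_i(M)$.

Otherwise agent $i$ received her last item in line 4 of an earlier round. Mark the data of that round by a circle. Everything she received from that round on lies in $\{e\in R^\circ:e<\max A^\circ\}$. By Property 3 of Lemma 3.1, it costs her at most $(\theta^\circ+1/D)c_i(R^\circ)$.

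The next round did not stop in line 1, so $k_i^\circ$ was strictly larger than the other counter. Hence $\theta^\circ+1/D\le k_i^\circ/(k_1^\circ+k_2^\circ)$. By (6) for the earlier round, her whole bundle is within her share.

The matching lower bound is Theorem 4.1. ∎

### 5.2 Irrational Shares

Suppose $s_1>s_2$ and $s_1/s_2$ is irrational. Euclid's algorithm gives
$$r_0=s_1,\qquad r_1=s_2,\qquad r_{l-1}=a_lr_l+r_{l+1},\qquad0<r_{l+1}<r_l,$$
where $a_1,a_2,\dots$ are the partial quotients of $s_1/s_2$. Note that $r_{l+2}\le r_l-r_{l+1}$ and $r_{l+2}\le r_l/2$. Let $n_l=a_1+\dots+a_l$.

**Base costs.** Consider an infinite sequence of items arranged in *runs*. Run $l$ has $a_l$ items, each of base cost $x(t)=r_l$. Agent 1 *owns* the odd runs and agent 2 the even runs. Let $O_i(t)$ be the set of items before $t$ that $i$ owns.

By induction, before run $l$ its owner owns base cost $r_{l-1}$ less than her share, and the other agent owns $r_l$ less than hers. So agent $i$ owns total base cost $s_i$, and
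$$x(O_i(t)\cup\{t\})=s_i\qquad\text{whenever $i$ does not own $t$}.\tag{7}$$

Let $k\ge2$ be a power of two, and put
$$\gamma=2^{-n_{2k}}\,r_{2k+2},\qquad l^*=2k+2n_{2k}+6.$$
Keep the first $m$ items, for any $m\ge n_{l^*}+2$. In the infinite sequence, the items $t\ge m-1$ have total base cost
$$\rho\le r_{l^*}+r_{l^*+1}<2^{-n_{2k}-1}r_{2k+2}<\gamma.$$

**Perturbations.** A vector $d\in\mathbb R^m$ defines the costs $c_i=x+\gamma d_i$, where $d_1=d$ and $d_2=-d$. For $h\in[k]$, let *zone $h$* consist of runs $2h-1$ and $2h$. Define $d=d^h$ from left to right as follows.

- For an item $t$ outside zone $h$, with non-owner $i$, choose $d(t)$ so that
$$d_i(O_i(t)\cup\{t\})=1.\tag{8}$$
- On each run of zone $h$, with owner $i$, let $d$ be constant. Choose the constant so that the items $i$ owns up to the end of the run have total $d_i$-value $1$.

After zone $h$, the items owned by each agent $i$ have total $d_i$-value $1$. By (8), all later coordinates are zero. Consequently $d([m-1])=d(M)=0$ and $d_i(O_i(m-1))=1$.

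The vector $d^h$ is constant on every run. Also $|d(t)|\le1+\sum_{t'<t}|d(t')|$, so $|d(t)|\le2^{t-1}$. Since $d$ vanishes after run $2k$, we get $2\gamma\|d\|_\infty\le r_{2k+2}\le r_l-r_{l+1}$ for all $l\le2k$. Thus each $d^h$, and each convex combination of these vectors, defines an IDO instance with positive costs and $c_i(M)\le1$.

**Lemma 5.1.** *Let $d$ be a convex combination of $\{d^h:h\in H\}$. In any WPROPX allocation, some item before $m$ goes to its non-owner, and the first such item lies in a zone $h\in H$.*

*Proof.* Suppose all items before $m$ go to their owners, and let $i$ own item $m-1$. Then
$$c_i(X_i\setminus\{m-1\})\ge c_i(O_i(m-1))\ge s_i-\rho+\gamma>s_i,$$
which violates WPROPX.

So let $t<m$ be the first item given to its non-owner $i$. Suppose $t$ lies in no zone of $H$. Then (8) holds for $d$, and (7) gives $c_i(O_i(t)\cup\{t\})=s_i+\gamma$. Hence $i$ can receive no further item, and $X_i=O_i(t)\cup\{t\}$.

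The other agent $j$ therefore receives item $m$, and $c_j(X_i)=s_i-\gamma$. This gives
$$c_j(X_j\setminus\{m\})=c_j([m-1])-c_j(X_i)\ge1-\rho-s_i+\gamma>s_j,$$
again a violation. ∎

**Theorem 5.2.** *Fix shares for two agents such that $s_1/s_2$ is irrational and its partial quotients $a_l$ are bounded by a polynomial in $l$. Then $q(\mathbf s,m,0)=\Omega(\log m)$, even for positive costs.*

*Proof.* The adversary keeps a list of perturbations that agree with all past answers. They are convex combinations of the $d^h$ over pairwise disjoint sets $H$. Initially the list is $d^1,\dots,d^k$.

The answer to a query is an affine function of $d$. The adversary sorts the list by this function, answers with a median value, and pairs the lower half with the upper half. She replaces each pair by a convex combination that attains the answer.

After at most $\log_2k-1$ queries, at least two perturbations remain. By Lemma 5.1, no allocation is WPROPX for both. So $q(\mathbf s,m,0)\ge\log_2k$ whenever $m\ge n_{l^*}+2$. The growth assumption gives $n_{l^*}\le k^{O(1)}$, so we may take $k=m^{\Omega(1)}$. ∎

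For the golden ratio, every $a_l$ equals $1$. For almost every real number, $a_l\le l^2$ for all large $l$, by the Borel–Bernstein theorem [7]. Theorem 5.2 therefore applies to almost all shares.

This separation concerns exact fairness. Since WPROPX allocations always exist [8], Lemma 2.2 bounds $q(\mathbf s,m,\varepsilon)$ independently of $m$ for all fixed shares and every fixed $\varepsilon>0$.

## 6 Conclusion

For a fixed number of symmetric agents, we determined up to constant factors how many deterministic bundle queries are needed to pass from rankings to nearly exact or exact PROPX. For two weighted agents, almost all shares need exponentially more queries for exact fairness than rational shares do.

Several questions remain open. We have no matching upper bound for irrational shares, and our weighted algorithm covers only two agents. We have not determined the optimal dependence on $n$, and our lower bounds do not cover randomized algorithms.

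## A Missing Proofs

### A.1 Proof of Lemma 2.1

Let $c_i'(t)$ be the cost of the $t$-th most costly item in the ranking of agent $i$. The instance $c'$ is IDO, and a query to $c_i'$ is a single query to $c_i$.

Let $X'$ be a $(1+\varepsilon)$-WPROPX allocation for $c'$. For $t=m,\dots,1$, the agent $i$ with $t\in X_i'$ takes her cheapest remaining original item. This step uses only her ranking. Since $t$ items remain at that moment, the item costs her at most $c_i'(t)$.

If $e$ is the item she takes at step $t$, then $c_i(X_i\setminus\{e\})\le c_i'(X_i'\setminus\{t\})\le(1+\varepsilon)s_ic_i(M)$. ∎

### A.2 Proof of Lemma 2.2

For monotonicity, append zero-cost items, solve the larger instance, and delete those items. The deletion preserves $(1+\varepsilon)$-WPROPX.

For the inequality we may therefore assume that $m>T+T^2$. By Lemma 2.1 we may also assume that the instance is IDO. Query every $c_i(M)$. If one is zero, give all items to that agent. Otherwise normalize them to $1$.

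Build an instance $c'$ with $T+T^2$ items.

- For $t\le T$, keep item $t$ and set $c_i'(t)=c_i(t)+T^{-2}$.
- For $T<t\le T+T^2$, let item $t$ be the *package* $\{t,t+T^2,t+2T^2,\dots\}\cap M$, with its true cost.

Each item of a package other than the first costs at most the average of the $T^2$ consecutive items ending with it. So package $t$ costs at most $c_i(t)+T^{-2}$. Package costs are nonincreasing in $t$, and hence $c'$ is IDO. Its total cost is $1+1/T$, and a query to $c_i'$ needs one query to $c_i$.

Compute a WPROPX allocation for $c'$ and open the packages. An agent with no package has $c_i(X_i^-)\le s_i(1+1/T)$. An agent with a package has
$$c_i(X_i)\le s_i(1+1/T)+1/T+1/T^2.$$
Both bounds are at most $s_i+3/T\le(1+\varepsilon)s_i$. ∎
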